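# Reward Noise Makes Pessimistic Q-Iteration Periodic Exactly When γ + γ⁴ ≤ 1

Claude

*Autonomous unpublished manuscript*

## Abstract

Pessimistic Q-learning defends an agent against state perturbations by choosing maximin actions. Its idealized form, pessimistic Q-iteration, is not a contraction, and the existing analysis only bounds its error. We ask whether a small random change of the rewards, the usual way to remove ties, at least forces the iteration into a cycle. The answer changes at the root $\gamma_*=0.72449\ldots$ of $\gamma+\gamma^4=1$. For $\gamma\le\gamma_*$, every finite model and almost every reward, each run approaches a cycle. For each $\gamma>\gamma_*$, the iteration can simulate any program throughout an open ball of rewards: it converges if the program halts and approaches no cycle otherwise. This needs only two actions, with each state confusable with at most one other. The threshold comes from a fact about ordinary MDPs. It is the least discount factor at which two different first actions, followed by the same deterministic Markov policy, can have identical occupancy measures.

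## 1 Introduction

Value-based reinforcement learning (RL) owes much of its reliability to discounting. The Bellman operator is a contraction, so its iterates converge, and one can tell when to stop.

This guarantee is lost when an attacker perturbs the agent's observations (Huang et al., 2017). Defenses include regularizing the policy (Zhang et al., 2020) and training it against a learned attacker (Zhang et al., 2021). Sun and Zheng (2024) instead let the agent maximize the worst Q-value among the states consistent with its observation. They bound the loss of the resulting Q-iteration, show that its operator is not a contraction, and remark that it may fail to converge.

Two matters are left open: what a nonconvergent run does, and whether it can be recognized. There is a natural guess. The operator is a contraction between its discontinuities, and these occur only at ties between Q-values. In many settings, generic maps of this kind settle into cycles (Appendix A). Adding a little noise to the reward table should therefore remove the ties and leave a cycle that can be detected.

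In this work, we show that the guess holds for all models exactly when $\gamma+\gamma^4\le1$. Above this threshold, which includes the common choices $0.9$ and $0.99$, the iteration can repeatedly create ties that no reward can break. Such a tie lets it read arbitrarily faint traces of its own past, which gives it unbounded memory despite discounting. Convergence is then undecidable, even for a test that may move the rewards to any nearby values it likes.

## 2 Background

### 2.1 Reinforcement Learning

Consider a finite MDP $\langle S,A,P,R,\gamma\rangle$ with $R\in\mathbb R^{S\times A}$ and $0<\gamma<1$. A *rule* is a map $\rho:S\to A$. Its Bellman operator
$$T_\rho Q(s,a)=R(s,a)+\gamma\sum_{s'}P(s'|s,a)\,Q(s',\rho(s'))$$
is a $\gamma$-contraction in the sup norm $\|\cdot\|$.

Let $\sigma=(\sigma_1,\sigma_2,\dots)$ be a sequence of rules. Start from the pair $e\in S\times A$ at time $0$, and use $\sigma_t$ at each time $t\ge1$. The *occupancy measure* is
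$$d^\sigma_e(s,a)=\sum_{t\ge0}\gamma^t\Pr(\text{the pair at time }t\text{ is }(s,a)),$$
and the return is $Q^\sigma(e)=\langle d_e^\sigma,R\rangle$. The measure satisfies the flow equations
$$\sum_a d_e^\sigma(s,a)=\mathbf 1[s\text{ is the state of }e]+\gamma\sum_{e'}P(s|e')\,d_e^\sigma(e').\tag{1}$$

### 2.2 Pessimistic Q-Iteration under State Perturbations

The states lie in a normed space, and $B_\epsilon(s)$ is the set of states within distance $\epsilon$ of $s$. Algorithm 3 of Sun and Zheng (2024) repeats
$$\pi_n(\tilde s)=\arg\max_a\min_{\bar s\in B_\epsilon(\tilde s)}Q_n(\bar s,a),\qquad 
\omega_n(s)=\arg\min_{\tilde s\in B_\epsilon(s)}Q_n(s,\pi_n(\tilde s)),$$
$$Q_{n+1}=T_{\rho_n}Q_n,\qquad \rho_n=\pi_n\circ\omega_n .$$
Ties are broken by fixed orderings. Hence $\rho_n=\rho[Q_n]$ depends only on the order of the entries of $Q_n$. We call $(Q_n)$ a *run* and write $V_n(s)=Q_n(s,\rho_n(s))$.

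**Definition 1.** A run is *asymptotically periodic* if $\|Q_n-\bar Q_n\|\to0$ for some periodic sequence $(\bar Q_n)$.

Throughout, reward noise is drawn once and then held fixed. Related work is discussed in Appendix A.

## 3 Pessimistic Q-Iteration under Reward Noise

We first describe the two mechanisms behind the threshold and then state the main result.

### 3.1 Mechanism I - Ties That No Reward Can Break

**Definition 2.** A *permanent tie* consists of pairs $e\ne e'$ and a sequence of rules $\sigma$ such that $d_e^\sigma=d_{e'}^\sigma$.

At a permanent tie, $Q^\sigma(e)=Q^\sigma(e')$ for every reward. Here is the critical example.

- At state $s_1$, action $a$ stays put. Action $b$ reaches $s_2$ after one step with probability $\gamma$, and after three steps otherwise.
- At $s_2$, action $b$ returns to $s_1$, and action $a$ comes back to $s_2$ after two steps.
- The policy plays $b$ at $s_1$ at times $1$ and $3$, and at $s_2$ at times $2$ and $3$. Otherwise it plays $a$.

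Starting from $(s_1,a)$, the pairs $(s_1,a)$ and $(s_1,b)$ have occupancies $1$ and $\gamma+\gamma^4$. Starting from $(s_1,b)$, they have occupancies $\gamma^4/(1-\gamma)$ and $1$. These agree at $\gamma=\gamma_*$, and (1) then forces agreement everywhere. No MDP, however large, achieves this with a smaller discount factor.

**Theorem 1.** Some finite MDP with discount factor $\gamma$ has a permanent tie if and only if $\gamma\ge\gamma_*$.

### 3.2 Mechanism II - Amplifying Ties through Confusable States

Ties are harmless in ordinary value iteration, because either choice gives the same value. Under pessimism, two confusable states share an action. A tiny preference at the worse state can select the action of the better state and change its value by a large amount.

A confusable pair therefore acts as a logic gate. A network of such gates can impose the schedule of a permanent tie again and again, and record how each tie is resolved. The reward noise cancels exactly in these comparisons, so their outcomes are decided by decaying transients.

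### 3.3 Characterizing the Long-Run Behavior

**Theorem 2.**

(a) Let $\gamma\le\gamma_*$, and fix any $S,A,P,\epsilon$. For Lebesgue-almost every $R$, the run from every $Q_0$ is asymptotically periodic with error $O(\gamma^n)$, and $(\pi_n)$ is eventually periodic.

(b) Let $\gamma>\gamma_*$. For every program and input, there are a model with $|A|=2$ and $|B_\epsilon(s)|\le2$ for all $s$, a reward $R_0$, and $\delta>0$ with the following property. Whenever $\|R-R_0\|\le\delta$ and $\|Q_0\|\le\delta$:

- if the program halts, the run converges;
- if the program does not halt, the run is not asymptotically periodic.

For rational $\gamma$, all these data are rational and computable from the program and input.

A *convergence test* is an algorithm that takes a rational instance and, if it halts, correctly reports whether the run from $Q_0=0$ converges.

**Corollary 1.** Fix a rational $\gamma$. If $\gamma<\gamma_*$, there is a convergence test that, for every model, halts on all rational rewards in an open set of full measure. If $\gamma>\gamma_*$, every convergence test fails to halt on all rational rewards in some open ball, for some two-action model.

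We sketch the proofs here and give them in full in Appendix B. For Theorem 1, we follow the difference of the two state distributions. Its positive and negative parts must each revisit the initial state often, but they cancel when they meet. For Theorem 2(a), this makes ties so sparse that almost every reward avoids them in the long run. For Theorem 2(b), we store an integer as the time between two events and multiply it by comparing two decay rates.

## 4 Conclusion and Limitations

Generic rewards guarantee that pessimistic Q-iteration settles into a cycle exactly when $\gamma+\gamma^4\le1$. Beyond this point, aperiodic behavior and undecidability persist on open sets of rewards.

The result has three limitations. First, it concerns the synchronous tabular iteration in exact arithmetic, and does not cover sampled updates or neural networks. Second, Theorem 2(b) uses tuned transition probabilities, and we claim no robustness to changes in $P$ or $\gamma$. Third, Theorem 2(a) gives no bound on the period or on the time needed to reach it.

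# Appendix

## A Related Work

### A.1 Bellman Iterations without Contraction

Sun and Zheng (2024) and Li et al. (2024) study non-contractive operators for state perturbations and bound how far their iterates can be from optimal. Venkatesh et al. (2026) compare experimentally the uses of maximin in training and at test time. For general-sum games, Zinkevich et al. (2005) observed that value iteration finds cyclic equilibria in nearly all of their random instances. These works do not classify the long-run behavior of the pessimistic iteration.

### A.2 Piecewise Contractions

Generic periodicity is known for planar families (Bruin and Deane, 2009) and in higher dimensions under perturbations of the map or its partition (Jain and Liverani, 2024; Gaivão and Pires, 2024). Individual maps can have positive entropy (Kruglikov and Rypdal, 2006).

Changing $R$ adds the same translation to every branch of the map. Almost every common translation gives periodicity for piecewise $\lambda$-affine interval maps at every contraction rate (Nogueira et al., 2016). Gaivão and Pires (2025) prove an analogue for multidimensional contracted rotations. Theorem 2(b) shows that this principle fails for general piecewise affine contractions, even on an open set of translations.

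Our proof of Theorem 2(a) uses the scheme of this literature: count the itineraries, then discard a thin set of parameters for each. The new ingredient is Lemma 1, which determines when the scheme applies.

### A.3 Computation with Piecewise Affine Maps

Reachability and stability are undecidable for piecewise affine maps (Koiran et al., 1994; Blondel et al., 2001). Varonka and Watanabe (2025) decide several reachability problems for ordinary Bellman operators. Asarin and Bouajjani (2001) show that robustness to fresh noise at every step restores decidability. Our simulation instead tolerates an unknown fixed offset in every coordinate.

We borrow threshold networks from Minsky (1967), the integer machine from Conway (1987), and clocks of different speeds from Alur et al. (1995). Cancelling an offset by reusing a component resembles auto-zeroing in analog circuits (Enz and Temes, 1996).

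## B Proofs

### B.1 Proof of Theorem 1

Write $g=\gamma_*$, so that $1-g=g^4$. To four decimals, $g,g^2,g^3,g^4,g^5$ equal $0.7245,\ 0.5249,\ 0.3803,\ 0.2755,\ 0.1996$.

**Lemma 1.** Suppose that $\gamma\le g$ and that $(e,e',\sigma)$ is a permanent tie. Then $\gamma=g$, and $e,e'$ have the same state $s$. Moreover, $(\sigma_t(s))_{t\ge1}$ is constant from $t=4$ on, but is not constant.

*Proof.* By (1), the occupancy measure determines the initial state. So $e=(s,a)$ and $e'=(s,b)$ with $a\ne b$. We may assume $\alpha:=P(s|s,a)\ge\beta:=P(s|s,b)$. We have $\beta<1$, since otherwise the two processes would have the same law from time $1$ on.

Let $\nu_t$ be the state distribution at time $t\ge1$ from $e$, minus that from $e'$, divided by $1-\beta$. Its positive and negative parts $\nu_t^\pm$ have a common mass $D_t$. Put
$$u_t=\nu_t^+(s),\quad v_t=\nu_t^-(s),\quad \theta_t=P(s|s,\sigma_t(s)),\quad I=\{t:\sigma_t(s)=a\},$$
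$$z_t=(1-\theta_t)u_t,\qquad w_t=v_t\mathbf 1[t\in I].$$
Then $D_1\le1$, $v_1=0$, $z_1\le(\alpha-\beta)/(1-\beta)\le\alpha$, and $z_tv_t=0$.

Let $K_t$ be the transition matrix of $\sigma_t$. We have $\nu^\pm_{t+1}\le\nu^\pm_tK_t$ pointwise, so $D_t$ is nonincreasing. Evaluating the positive part at $s$, and summing the negative part away from $s$, gives
$$z_t+z_{t+1}\le D_t,\qquad v_{t+1}\ge\theta_tv_t-(D_t-D_{t+1}).\tag{2}$$

Equality of the occupancies at $(s,a)$ gives
$$\sum_t\gamma^tw_t\ge\sum_{t\in I}\gamma^t(v_t-u_t)=\frac1{1-\beta}\ge1.\tag{3}$$
Summing the equalities at $(s,j)$ over $j\ne a$, with weights $1-P(s|s,j)$, gives
$$\sum_{t\notin I}\gamma^t(1-\theta_t)(u_t-v_t)=1.\tag{4}$$

Let $h=\gamma z_1+\gamma^2z_2$. Since $h\le\gamma<1$, equation (4) yields a least $\ell\ge3$ with $z_\ell>0$. Thus $v_\ell=0$ and $D:=D_\ell>0$. Define
$$k=\sum_{t<\ell,\ t\notin I}(1-\theta_t)v_t,\qquad L=1-D+k,\qquad X=\sum_{t=2}^{\ell-1}\gamma^tw_t .$$
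Iterate the second inequality in (2) up to $v_\ell=0$. Use $\theta_t=\alpha$ on $I$, and $\theta_tv_t=v_t-(1-\theta_t)v_t$ off $I$. This gives
$$L\ge\alpha^{|I\cap[t,\ell-1]|}v_t\ge\alpha^{\ell-t}w_t\qquad(t<\ell).\tag{5}$$

For $t\ge\ell$ we have $z_t+z_{t+1}\le D$ and $z_t+w_t\le D$. So (4), and the sum of (3) and (4), imply
$$1\le h+\gamma^{\ell-1}\Big(\frac{\gamma D}{1-\gamma^2}-k\Big),\qquad 
2\le h+X+\gamma^{\ell-1}\Big(\frac{\gamma D}{1-\gamma}-k\Big).$$
Both brackets are positive because $h<1$. We may therefore replace $\gamma$ by $g$, including in $h$ and $X$, and we do so. Since $g/(1-g^2)>1$, we obtain
$$1\le h+\frac{g^{\ell-4}}{1+g}-g^{\ell-1}L,\tag{6}$$
$$2\le h+X+g^{\ell-4}-g^{\ell-1}L,\tag{7}$$
$$2\le h+X+g^{\ell-4}(1-L)\quad\text{if }k=0.\tag{8}$$
We always have $h\le g\alpha+g^2(1-\alpha)\le g$. If $w_2>0$, then $z_2=0$ and $h\le g\alpha$. We now go through the values of $\ell$.

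*Case $\ell\ge7$.* The right side of (6) is at most $g+g^3/(1+g)<0.95$, a contradiction.

*Case $\ell=6$.* Since $g-g^2=g^5$, (6) gives $g^5(L+1-\alpha)\le g+g^2/(1+g)-1$. So $L+1-\alpha<0.15$. By (5), $w_t\le0.15/0.85^4<0.3$ for $2\le t\le5$. The right side of (7) is then below $1.7$, a contradiction.

*Case $\ell=5$.* By (5), $w_4-L\le1-\alpha$, so (7) gives
$$2\le h+g^2w_2+g^3w_3+g^4(1-\alpha)+g.$$
If $w_2=0$, the right side is at most $g+g^2+g^3+g^4<1.91$. If $w_2>0$, then (6) and the identity $g-1/(1+g)=g^6$ give
$$0\le L\le g^2\big(1-(1-\alpha)/g^5\big)\le g^2\alpha^3 .$$
Hence $\alpha>0$, and (5) gives $w_2,w_3\le g^2$. The right side is then at most $2g+g^4+g^5<1.93$. Both possibilities are contradictory.

*Case $\ell=4$.* Each of the following possibilities is contradictory.

- If $w_2=0$, then (7) and $L\ge\alpha w_3$ give $2\le1+g\alpha+(g^2+g^3)(1-\alpha)<1.91$.
- If $w_2>0$ and $3\notin I$, then $w_3=0$ and $L\ge\alpha w_2$. So (7) gives $2\le1+g\alpha+g^2-g^3\alpha<1.87$.
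- If $w_2>0$ and $3\in I$, then $k=0$. Since $g^2+g^3<1$, (5) gives $L\ge g^2\alpha^2w_2+g^3\alpha w_3$. So (8) gives
$$2\le1+g\alpha+g^2(1-\alpha^2)+g^3(1-\alpha)\le1+g^2+g^3+\tfrac14(1-g^2)^2<1.97.$$

*Case $\ell=3$.* Here (2) gives $D\le1-\alpha w_2$, and (3) gives
$$1\le g^2w_2+D\sum_{t\ge4,\ t\in I}\gamma^t .$$
The last sum is at most $g^4/(1-g)=1$. Suppose it is less than $1$. Then $(g^2-\alpha)w_2>0$, so $w_2>0$, $\alpha<g^2$ and $k=0$. By (8),
$$2\le g\alpha+g^2w_2+(1-\alpha w_2)/g .$$
The right side is affine in each of $\alpha$ and $w_2$. Its largest value at a corner of $[0,g^2]\times[0,1]$ is $g^2+1/g<1.91$, a contradiction.

So the sum equals $1$. This forces $\gamma=g$ and $t\in I$ for all $t\ge4$. By (4), some $t$ lies outside $I$. ∎

For the converse, we use a *tie gadget*. It has states $s_1,s_2,s_3$ and a delay line $f_4\to f_3\to f_2\to f_1\to s_2$, on which both actions have the same transition. Let $\bot$ be an absorbing state.

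| State | Action $a$ | Action $b$ |
|---|---|---|
| $s_1$ | to $s_1$ | to $s_2,f_2,f_4$ with probabilities $p_1,p_3,p_5$; leaves the gadget for good with probability $p_0$ |
| $s_2$ | to $s_3$ | to $s_1$ |
| $s_3$ | to $s_2$ | to $\bot$ |

For an even $\tau\ge8$, the *schedule* covers the times $1\le t\le\tau+6$. It plays $b$

- at $s_1$ for $t\in\{1,3,\tau\}$,
- at $s_2$ for $t\in\{2,3\}$,
- at $s_3$ for $t=6$ and for $t>\tau$.

Otherwise these three states play $a$. Each delay state uses one fixed action.

**Lemma 2.** Let $\gamma>g$. There are $\tau$ and positive $p_0,p_1,p_3,p_5$ summing to $1$, rational if $\gamma$ is, with the following property. Under the schedule, the processes from $(s_1,a)$ and $(s_1,b)$ are outside the gadget after time $\tau+6$, and they have equal occupancy at every pair of the gadget.

*Proof.* Write $p=p_1+p_3$.

From $(s_1,a)$, the process plays $b$ at time $1$. Mass $p_1$ returns and plays $b$ again at time $3$. Everything that remains in the gadget then reaches $s_2$ at time $4$, $6$ or $8$. It alternates between $s_2$ and $s_3$ until it exits at time $\tau+1$.

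From $(s_1,b)$, mass $p$ is at $s_2$ at time $3$. It stays at $s_1$ from time $4$ to time $\tau$, when it plays $b$. What remains of it exits from $s_3$ at times $\tau+2,\tau+4,\tau+6$. The other mass $p_5$ exits from $s_3$ at time $6$.

The occupancies are therefore as follows.

| Pair | From $(s_1,a)$ | From $(s_1,b)$ |
|---|---|---|
| $(s_1,a)$ | $1$ | $p(\gamma^4-\gamma^\tau)/(1-\gamma)$ |
| $(s_1,b)$ | $\gamma+\gamma^3p_1$ | $1+\gamma^\tau p$ |
| $(s_2,b)$ | $\gamma^2p_1$ | $\gamma^3p$ |
| $(s_3,b)$ | $\gamma^{\tau+1}(p_3+p_5+p_1(p+p_5))$ | $\gamma^6p_5+\gamma^{\tau+1}p(\gamma p_1+\gamma^3p_3+\gamma^5p_5)$ |

The first three rows agree if
$$p=\frac{1-\gamma}{\gamma^4-\gamma^\tau},\qquad p_1=\gamma p,\qquad p_3=(1-\gamma)p.$$
The fourth row agrees if
$$p_5=\frac{\gamma^{\tau-5}\big[(1-\gamma^3p)p_3+(1-\gamma)pp_1\big]}{1-\gamma^{\tau-5}(1+p_1-\gamma^5p)}.$$
As $\tau\to\infty$, $p$ tends to $(1-\gamma)/\gamma^4<1$, and $p_5$ tends to $0$ through positive values. So $p_0=1-p-p_5>0$ for large $\tau$.

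The occupancies on the delay line are fixed multiples of that of $(s_1,b)$. Let $\Delta_2,\Delta_3$ be the differences at $(s_2,a)$ and $(s_3,a)$. By (1), $\Delta_2=\gamma\Delta_3$ and $\Delta_3=\gamma\Delta_2$, so both vanish. ∎

*Proof of Theorem 1.* Lemma 1 excludes $\gamma<g$. For $\gamma>g$, use Lemma 2 and send the mass $p_0$ to $\bot$, where a fixed action is played. The occupancies at $\bot$ agree because both measures have total mass $1/(1-\gamma)$. For $\gamma=g$, the same calculation applies with $\tau=\infty$, $p=1$ and $p_0=p_5=0$. ∎

### B.2 Proof of Theorem 2(a)

Assume $\gamma\le g$. Let $Z$ be the closed set of tables with two equal entries. If $\|Q-Q'\|<\operatorname{dist}(Q,Z)$, then $Q$ and $Q'$ order their entries alike and select the same policies.

For a two-sided sequence of rules $\boldsymbol\rho=(\rho_n)_{n\in\mathbb Z}$, let $\sigma(n)=(\rho_{n-1},\rho_{n-2},\dots)$ and $Q_n^{\boldsymbol\rho}=Q^{\sigma(n)}$. Then $Q^{\boldsymbol\rho}_{n+1}=T_{\rho_n}Q^{\boldsymbol\rho}_n$. Define
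$$\Omega_R=\{\boldsymbol\rho:\ \text{for all }n,\ \ Q_n^{\boldsymbol\rho}\in Z\ \text{ or }\ \rho_n=\rho[Q_n^{\boldsymbol\rho}]\}.$$
The table $Q_n^{\boldsymbol\rho}$ is continuous in $(R,\boldsymbol\rho)$, with the product topology on sequences. Hence $\{(R,\boldsymbol\rho):\boldsymbol\rho\in\Omega_R\}$ is closed, and each $\Omega_R$ is compact and shift-invariant.

**Lemma 3.** There is a countable union $\mathcal N$ of hyperplanes such that, for $R\notin\mathcal N$ and $\boldsymbol\rho\in\Omega_R$, the set $\{n\ge0:Q^{\boldsymbol\rho}_n\in Z\}$ has density zero.

*Proof.* Fix $e\ne e'$. After a finite word $w$ of rules is applied to $Q$, the difference of the entries $e,e'$ is $\ell_w(Q)+c_w(R)$. Here $\ell_w$ and $c_w$ are linear, and $\|\ell_w\|\le2\gamma^{|w|}$.

Consider all functionals $c_w$, and all functionals $c_w-\sum_i\beta_ic_{w_i}$ for which the $\ell_{w_i}$ are linearly independent and $\ell_w=\sum_i\beta_i\ell_{w_i}$. This family is countable. Let $\mathcal N$ be the union of the kernels of its nonzero members, over all $e\ne e'$.

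Suppose $J=\{n\ge0:Q^{\boldsymbol\rho}_n(e)=Q^{\boldsymbol\rho}_n(e')\}$ is infinite. Write $\ell_n,c_n$ for the functionals of the word $\rho_0\cdots\rho_{n-1}$. Choose $n_i\in J$ so that the $\ell_{n_i}$ form a basis of the span of $\{\ell_n:n\in J\}$, and write $\ell_n=\sum_i\beta_{n,i}\ell_{n_i}$. Since $\ell_n\to0$, we have $\beta_{n,i}\to0$.

For $n\in J$, the functional $c_n-\sum_i\beta_{n,i}c_{n_i}$ vanishes at $R$, so it is zero. Thus $c_n\to0$ along $J$. But $c_n$ is within $O(\gamma^n)$ of $d_e^{\sigma(n)}-d_{e'}^{\sigma(n)}$. So every limit point of $(\sigma(n))_{n\in J}$ forms a permanent tie with $e,e'$.

Fix $N\ge8$, and let $s$ be the state from Lemma 1. For all large $n\in J$, that lemma shows that $\rho_t(s)$ is constant for $n-N\le t\le n-4$ and is not constant for $n-4\le t\le n-1$. Two large elements of $J$ therefore cannot differ by an amount in $[3,N-4]$. Since $N$ is arbitrary, $J$ has density zero. ∎

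**Lemma 4.** For almost every $R$, whenever $\boldsymbol\rho\in\Omega_R$ and $Q^{\boldsymbol\rho}_0(e)=Q^{\boldsymbol\rho}_0(e')$, we have $d_e^{\sigma(0)}=d_{e'}^{\sigma(0)}$.

*Proof.* Fix $R\notin\mathcal N$, and let $W_n(R)$ be the set of words of length $n$ occurring in $\Omega_R$. We first show that $|W_n(R)|$ grows subexponentially.

Let $\zeta>0$. By Lemma 3, each $\boldsymbol\rho\in\Omega_R$ has $n\ge1$ and $\eta>0$ such that at most $\zeta n$ of the times $0\le t<n$ satisfy $\operatorname{dist}(Q_t^{\boldsymbol\rho},Z)\le\eta$. Call such times *close*. The same bound holds for nearby sequences. By compactness, we can use one $\eta$ for all sequences, with $n$ bounded by some $N$. Concatenating such blocks shows that any $n$ consecutive times include at most $\zeta(n+N)$ close times.

Fix a finite $\eta$-net of the possible tables. A word in $W_n(R)$ is determined by a net point near its initial table, its close times, and its rules at those times. Indeed, the images of the net point stay within $\eta$ of the true tables, so they reveal the rule at every other time. Hence
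$$|W_n(R)|\le C\sum_{j\le\zeta(n+N)}\binom nj|A|^{|S|j}.$$
The exponential growth rate of this bound tends to $0$ with $\zeta$.

Choose $m$ with $|W_m(R)|\le\gamma^{-m/2}$. By closedness and compactness, $W_m(R')\subseteq W_m(R)$ for all $R'$ in a bounded neighborhood $U$ of $R$. So when $m$ divides $n$, at most $\gamma^{-n/2}$ words of length $n$ occur for all $R'\in U$ together.

The word $\rho_{-n}\cdots\rho_{-1}$ determines $d_e^{\sigma(0)}-d_{e'}^{\sigma(0)}$ to within $O(\gamma^n)$. Fix $j\ge1$, and consider the rewards in $U$ that have a tie at which this difference has norm at least $1/j$. They lie in $O(\gamma^{-n/2})$ slabs of width $O(\gamma^n)$, so they form a null set. Take the union over $j$ and over countably many neighborhoods covering the complement of $\mathcal N$. ∎

*Proof of Theorem 2(a).* Take $R\notin\mathcal N$ satisfying Lemma 4, and take any run. Consider the limit points of its sequence of rules, shifted by times tending to infinity. By contraction, the tables converge along with the rules. So these limit points form a nonempty closed invariant subset of $\Omega_R$. Let $M$ be a minimal nonempty closed invariant subset of it.

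By minimality, every word in a sequence of $M$ recurs in that sequence with bounded gaps. This rules out the pattern in Lemma 1. By Lemma 4, the compact set $K=\{Q_0^{\boldsymbol\rho}:\boldsymbol\rho\in M\}$ therefore misses $Z$.

Choose $0<\eta<\operatorname{dist}(K,Z)$ and $\boldsymbol\rho\in M$. By induction, a run that comes within $\eta$ of $Q_n^{\boldsymbol\rho}$ selects the same policies as $Q_n^{\boldsymbol\rho},Q_{n+1}^{\boldsymbol\rho},\dots$ forever. The sequence $(Q_n^{\boldsymbol\rho})_{n\ge0}$ is itself a run, and two of its tables are within $\eta$ of each other. So its policies are eventually periodic.

The given run comes within $\eta$ of $Q_0^{\boldsymbol\rho}$, so its policies are eventually periodic too. Since each $T_\rho$ is a $\gamma$-contraction, it approaches a cycle with error $O(\gamma^n)$. This cycle lies in $K$ and so avoids $Z$. ∎

### B.3 Proof of Theorem 2(b)

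Assume $\gamma>g$ and $A=\{a,b\}$. We group the states into *cells* of size one or two. Place cell $i$ in $\{3i,3i+1\}\subset\mathbb R$ and take $\epsilon=1$. Then $B_\epsilon(s)$ is the cell of $s$, and all states of a cell $C$ play $\arg\max_j\min_{s\in C}Q_n(s,j)$.

Unless specified otherwise, states are alone in their cells, the nominal reward $R_0$ is zero, and unassigned probability goes to $\bot$.

Subtracting a constant from $R$, or from $Q_0$, changes each $Q_n$ by a constant, and these constants converge. The policies are unaffected. After doubling $\delta$, we may therefore assume $V_n(\bot)=0$ for all $n$.

**Lemma 5.** Take a two-action MDP containing $\bot$, in which some other states are marked as *controlled*. Take a finite automaton that reads, at each time $n\ge0$, the actions played at these states, with all actions read as $b$ for $n<5$. For each controlled state, it outputs a nonempty set of actions allowed at time $n+5$.

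We can add states, unreachable from the original ones, so that the following holds for all small $\delta$. At each time $n\ge5$, every controlled state $s$ plays an allowed action that maximizes $Q_n(s,\cdot)$ among the allowed actions. All cells have size at most two.

*Proof.* For $\delta\le1/2$, the original Q-values are bounded in absolute value by a constant $C$ that does not depend on the added states. Choose a rational $\Lambda$ with $\gamma\Lambda/3>C+1$. We first describe the construction without perturbations.

*Gates.* A gate is a cell $\{c,o\}$.

- At $o$, both actions lead to $\bot$, with rewards $\Lambda$ for $a$ and $0$ for $b$. The gate's *bit* at time $n$ is $V_n(o)/\Lambda$.
- At $c$, action $a$ has reward $-3\Lambda$ and moves uniformly to a list of input states. Action $b$ has reward $-3\Lambda+\gamma\vartheta$ and moves to $\bot$.

Our inputs have values at most $\Lambda$, and our thresholds satisfy $\vartheta\le2\Lambda$. So $c$ is the worse state under both actions. The bit at time $n$ is thus $1$ exactly when the mean input value at time $n-1$ exceeds $\vartheta$. With $k$ input bits, $\vartheta=(j-\frac12)\Lambda/k$ tests whether at least $j$ of them equal $1$. Swapping the actions at $c$ negates the test. All bits are $0$ at time $0$.

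*Guards.* Put each controlled state $s$ in a cell with a new state $\hat s$. Let $o_a,o_b$ be the outputs of gates that say which actions are allowed. Choose the transitions and rewards of $\hat s$ so that
$$Q_n(\hat s,a)=\gamma V_{n-1}(o_a)-\gamma\Lambda/3,\qquad Q_n(\hat s,b)=\gamma V_{n-1}(o_b)-2\gamma\Lambda/3 .$$
These entries exceed $C+1$ for allowed actions and are below $-C-1$ for the others. So the cell plays an allowed action that is best for $s$.

Moreover, $V_n(\hat s)$ equals $2\gamma\Lambda/3$ if $a$ is played and $\gamma\Lambda/3$ if $b$ is played. Two gates with input $\hat s$ and threshold $\gamma\Lambda/2$, one of them negated, report this choice at time $n+1$. Before any action is allowed, they report $b$.

*The automaton.* We use the classical threshold construction (Minsky, 1967). For each input vector $\iota$, an AND gate $[\iota]$ fires at time $n+2$ if $\iota$ is read at time $n$. A start pulse at time $2$ comes from three gates in series: negate the input $\bot$, negate again, and copy.

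For each automaton state $q$ and input $\iota$, a gate $[q,\iota]$ fires when at least two of the following fired one step earlier:

- the gate $[\iota]$;
- the gates $[q',\iota']$ whose transition leads to $q$;
- the start pulse, if $q$ is the initial state.

By induction, exactly one gate $[q,\iota]$ fires at time $n+3$, and it describes step $n$ of the automaton. OR gates produce $o_a,o_b$ at time $n+4$, and the guards act at time $n+5$.

*Perturbations.* While all bits are correct, each $V_n(o)$ is within $2\delta$ of its nominal value. Every entry at an added state is then within $6\delta$ of its nominal value. All comparisons used above have a fixed positive margin. By induction on $n$, the bits remain correct when $\delta$ is small. ∎

We next turn the tie gadget into a timer. Fix the parameters from Lemma 2 and put
$$H(\lambda)=\tfrac12\gamma p_0\big(-\lambda^\tau+\gamma\lambda^{\tau-1}+\gamma^4p\,\lambda^{\tau-3}-\gamma^\tau p\big).$$
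Then $H(1)=0$ and $H(0)\ne0$. Choose a rational $\mu\in(0,\frac12]$ such that $H$ has no zero in $(0,\mu]$.

A *clock of speed* $k\in\mathbb N$ is a controlled state $x$. Action $a$ stays at $x$ with probability $\mu^k/\gamma$. Action $b$, the *reset*, goes to $\bot$ with a nominal reward $c_x\ne0$.

A *timer for $k/l$* is a tie gadget whose mass $p_0$ goes in equal parts to a clock $x$ of speed $k$ and a clock $y$ of speed $k+l$. The states $s_1,s_2,s_3$ are controlled. With $N=\tau+11$, the reset rewards are
$$c_x=\frac{2\mu^{k(N-5)}}{H(\mu^k)},\qquad c_y=-\frac{\mu^{(k+l)(N-5)}}{H(\mu^{k+l})}.$$

The automaton works in rounds, with round $r$ ending at time $Nr$. It forces the clocks to play $a$, except for forced resets at the ends of rounds. The *test* of round $r\ge2$ occurs at time $n=Nr-5$, when both actions are allowed at $s_1$. For $1\le t\le\tau+6$, the automaton forces step $t$ of the schedule at time $n-t$. In all remaining cases it forces $a$.

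**Lemma 6.** Let $\delta$ be small. Suppose that, before the test of round $r$, the clocks $x,y$ were last reset at the ends of rounds $r_x,r_y\ge1$. Then $s_1$ plays $a$ in this test if and only if
$$r-r_y\ge\frac kl\,(r_y-r_x).$$

*Proof.* Unroll $Q_n(s_1,a)$ and $Q_n(s_1,b)$ until the process leaves the gadget. The rules encountered are $\rho_{n-1},\rho_{n-2},\dots$, which follow the schedule. Each delay state uses a fixed action, since its two actions differ only in reward.

By Lemma 2, all rewards inside the gadget cancel, whatever their values. The exits to $\bot$ contribute zero. With $\xi_t=V_t(x)+V_t(y)$, what remains is
$$Q_n(s_1,a)-Q_n(s_1,b)=\tfrac12\gamma p_0\big(-\xi_{n-1}+\gamma\xi_{n-2}+\gamma^4p\,\xi_{n-4}-\gamma^\tau p\,\xi_{n-\tau-1}\big).\tag{9}$$

At $j$ steps after its last reset, the clock $x$ has value
$$x^*+c_x(1+\eta_x)\mu^{kj},\qquad x^*=\frac{R(x,a)}{1-\mu^k},\qquad |c_x\eta_x|\le6\delta.$$
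The same holds for $y$ with speed $k+l$. Take $\delta$ small enough that $|\eta_x|,|\eta_y|\le\frac14$.

The unknown constants $x^*,y^*$ cancel in (9), because $H(1)=0$. Since $n-\tau-1=N(r-1)+5$, our choice of $c_x,c_y$ makes (9) equal to
$$2(1+\eta_x)\,\mu^{Nk(r-r_x)}-(1+\eta_y)\,\mu^{N(k+l)(r-r_y)} .$$
If $k(r-r_x)\le(k+l)(r-r_y)$, this is positive, since $\frac32>\frac54$. Otherwise it is negative, since $\frac52\mu^N<\frac34$. Rearranging gives the stated condition. ∎

*Proof of Theorem 2(b).* A FRACTRAN program is a finite list of positive fractions $k_i/l_i$ in lowest terms. From a positive integer $m_j$, it moves to $m_{j+1}=m_jk_i/l_i$, where $i$ is the first index with $l_i\mid m_j$. It halts if there is no such index. Any program and input can be converted effectively into a FRACTRAN program and an integer $m_0$ with the same halting behavior (Conway, 1987).

Multiply all numerators by a prime larger than every denominator. This leaves the sequence of indices unchanged and makes $(m_j)$ strictly increasing.

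Use two timers $(i,0)$ and $(i,1)$ for each fraction. The automaton declares *events* in rounds $r_0<r_1<\cdots$, where $r_0=1$ and $r_1=1+m_0$ are built in. At the end of round $r_j$, it resets the $x$-clocks of all timers $(i,j\bmod2)$ and the $y$-clocks of all other timers.

Suppose that $r_{j+1}-r_j=m_j$. By counting rounds modulo $\prod_il_i$, the automaton knows the first index $i$ with $l_i\mid m_j$, if there is one. It declares the next event in the first later round in which timer $(i,j\bmod2)$ plays $a$ in its test. The test precedes the end of the round by five steps, as Lemma 5 requires.

This timer has $r_x=r_j$ and $r_y=r_{j+1}$. Lemma 6 therefore gives
$$r_{j+2}-r_{j+1}=\frac{k_i}{l_i}m_j=m_{j+1}.$$
If no fraction applies, the automaton enters an absorbing state and forces $a$ everywhere. The automaton is finite, so Lemma 5 implements it. Only finitely many explicit bounds on $\delta$ are needed, and none depends on the length of the computation.

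If the program halts, all bits and actions are eventually constant. The run then iterates a single contraction and converges.

If the program does not halt, each $x$-clock is reset infinitely often, with gaps tending to infinity. For $n\ge5$, the entry $Q_n(\hat x,b)$ of its guard is near $\gamma\Lambda/3$ at resets and near $-2\gamma\Lambda/3$ otherwise. So the run is not asymptotically periodic.

For rational $\gamma$, every choice above is rational and effective. ∎

### B.4 Proof of Corollary 1

Let $\gamma<\gamma_*$. The test enumerates pairs $(n,m)$ and computes the fixed point $\bar Q$ of $T_{\rho_{n+m-1}}\cdots T_{\rho_n}$, together with its intermediate images. It stops when these tables avoid $Z$, select the rules $\rho_n,\dots,\rho_{n+m-1}$, and all lie farther than $\|Q_n-\bar Q\|$ from $Z$. In that case the run approaches this cycle, so it converges exactly when the cycle is a single point.

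For every reward used in the proof of Theorem 2(a), such a pair $(n,m)$ exists. Since $Q_0=0$ and $R\notin\mathcal N$, any tie up to time $n+m$ comes from a functional $c_w$ that is identically zero. Nearby rewards therefore select the same rules up to that time, and the strict inequalities in the stopping condition persist. So the stopping condition is met on an open set of full measure.

Let $\gamma>\gamma_*$. Suppose a test halted on at least one rational reward in each ball from Theorem 2(b). Running it in parallel on all rational rewards in that ball would decide the halting problem, which is impossible. ∎
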